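# PROVABLE SAMPLER BACKDOORS: PROGRAMMING SMOOTHED OPEN-WEIGHTS LLMS THROUGH STANDARD SAMPLING PARAMETERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamper-detection methods for black-box LLMs treat hidden values of standard sampling parameters as benign. We prove that these values can hold a large backdoor. Take an LLM with $V$ tokens, polylogarithmically bounded logits, and an unembedding matrix smoothed by Gaussian noise. Choose $V^{1-\zeta}$ trigger contexts whose hidden states are well separated from one another and from ordinary traffic. Give each trigger a target among its $\sqrt V$ likeliest tokens, using at most $\sqrt V$ distinct targets. For every fixed $\zeta>0$ and large $V$, with high probability, one setting of logit bias, very high temperature and typical-p, followed by top-1, outputs every target. The same setting agrees with ordinary greedy decoding on all but a $V^{-\Omega(1)}$ fraction of ordinary contexts. The exponent $1$ is optimal for parameters of logarithmic precision.

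We then let providers choose new parameters for every request. On binary responses with separated hidden states, any provider is exactly indistinguishable from an honest one up to length $V^{1-\zeta}$. Conversely, consider tampering with an independent random $\pm\varepsilon$ component, served by samplers that respond to it and keep a constant entropy rate. At logarithmic precision, it is detectable at length $O(V\log V+\log(1/\varepsilon))$. Length $O(\log(V/\varepsilon))$ suffices if truncation is limited to cutoffs such as top-p. All results are asymptotic.

## 1 Introduction

**Problem context.** A customer of an open-weights LLM API cannot inspect the provider's decoding settings, so a tamper detector must decide which settings to excuse. RESF, IRIS and API-TAIL each treat some decoding changes as benign (Hu et al., 2025; Zhang et al., 2026; Mei et al., 2026).

Anonymous (2026) excuses arbitrary fixed values of seventeen standard sampling parameters and constructs tests with vanishing long-run false-positive rate (FPR). Restricting providers to that list is meant to prevent malicious manipulation through the sampler. That paper also argues that a provider who matches the expected model up to these parameters has failed to tamper. It leaves open how far an adversary can spoof detection.

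How much can a provider do with the standard parameters alone? Logit bias can produce any next-token distribution at one context (Camargo, 2026). Changing decoding settings can weaken alignment (Huang et al., 2024), and an attacker who intervenes differently at each prefix can steer generation (Wang et al., 2026). Backdoors that activate on chosen triggers are usually planted in the weights (Goldwasser et al., 2022; Hubinger et al., 2024). To our knowledge, no earlier result lets one fixed sampler setting control many contexts independently while leaving the others unchanged.

Such control may seem impossible. A logit bias is the same at every context, and truncation preserves the probability ratios of surviving tokens (Anonymous, 2026, Theorem 4). However, *which* tokens survive depends on the total weight of tokens that are never emitted. This total is a one-hidden-layer network applied to the model's final hidden state, and the logit biases set its output weights. Typical-p, which can remove the likeliest tokens (Meister et al., 2023), converts the network's output into a choice of token.

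**Contributions.**

1. For every model with bounded logits, we program any set of triggers that satisfies a quantitative linear-independence condition (Theorem 1).
2. We verify this condition for smoothed models with separated hidden states. This yields sampler backdoors with $V^{1-\zeta}$ triggers, even when the hidden dimension is a small power of $V$ (Theorem 3 and Corollary 4).
3. We show that typical-p changes exponentially how long responses must be to audit a provider whose parameters vary by request. The lower bound is for smoothed models with separated states. The upper bounds are for tampering with a random component, served by sufficiently random samplers (Theorems 5 and 6).

Smoothed analysis is due to Spielman and Teng (2004). Our use of Hermite polynomials to isolate separated inputs follows work on memorization in two-layer networks (Bubeck et al., 2020). Theorem 6 adapts the union-bound argument for extracting randomness from a bounded family of sources (Trevisan and Vadhan, 2000). Per-request parameters resemble fixed effects in panel data, where Bonhomme et al. (2023) prove a different non-identification result.

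## 2 Problem Setting

### 2.1 Threat Model

The user knows the expected model $M$, submits requests, and observes the generated tokens. We consider two notions of honesty.

- An *honest fixed provider* runs $M$ with one hidden setting of the standard parameters.
- An *honest per-request provider* runs $M$ but chooses a setting after seeing each request. The choice may be random and may depend on earlier requests. It stays fixed within a response.

We allow top-1 as a setting. Anonymous (2026) additionally requires nondeterministic generation. We point out below where this difference matters.

### 2.2 Standard Sampling Parameters

Let $z_x(t)$ be the logit of token $t$ at context $x$. Our construction applies four standard operations in the following order.

1. **Logit bias** adds $b(t)$ to $z_x(t)$.
2. **Temperature** produces scores $u(t)=(z_x(t)+b(t))/T$ and probabilities $\pi(t)\propto e^{u(t)}$.
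3. **Typical-p** sorts tokens by increasing $|-\ln\pi(t)-\mathrm{Ent}(\pi)|$, where $\mathrm{Ent}$ is entropy. It keeps the shortest prefix of probability at least $p$. The kept tokens are the *survivors*.
4. **Top-m** keeps the $m$ highest-scoring survivors and samples among them.

The definition in Anonymous (2026) does not fix an order, and llama.cpp lets the operator choose one (ggml-org, 2026).

A *cutoff sampler* first computes scores using logit bias, temperature, the three penalties and no-repeat-n-gram, in a fixed order and with a fixed history window. It then samples from the softmax of some number of the highest-scoring tokens, breaking ties by a fixed order. Any rule may choose that number. Top-k, top-p, min-p, top-a, η-sampling, tail-free sampling and both Mirostats are such rules. Typical-p is not. We do not consider hidden grammars or stop strings.

## 3 Definitions and Conventions

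**Triggers and traffic.** The *triggers* are contexts $x_1,\dots,x_N$. The *traffic* is a distribution $\mathcal D$ of ordinary contexts. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathcal D}$ for the norm of $L^2(\mathcal D)$. All logits satisfy $|z_x(t)|\le R$. Given $0<\delta\le 1/10$, set

$$T=400R/\delta,\qquad K_x(t)=e^{z_x(t)/T},\qquad \Gamma=\sqrt N/\delta .$$

**Addressability.** For $a\in\mathbb R^N$ and $g\in L^2(\mathcal D)$, define

$$f_{a,g}(t)=\sum_{i=1}^N a_iK_{x_i}(t)+\mathbb E_{x\sim\mathcal D}[g(x)K_x(t)].$$

The triggers are *$\kappa$-addressable* if

$$\frac1V\sum_t|f_{a,g}(t)|\ge\kappa\qquad\text{whenever }|a|=1\text{ and }\|g\|_{\mathcal D}\le\Gamma .$$

Thus no unit combination of triggers can be cancelled by a moderately weighted average of ordinary contexts. When no traffic is specified, we take $g=0$. For these $a$ and $g$ we always have $|f_{a,g}(t)|\le2\Gamma$. Taking $a$ to be a basis vector shows that $\kappa\le1.01$.

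**Smoothed models.** Start from arbitrary logits with $|z^0_x(t)|\le\ln^2V$ and final hidden states $h_x\in\mathbb R^d$ with $|h_x|\le1$. The *$\sigma$-smoothed model* has logits

$$z_x(t)=z^0_x(t)+\sigma\,\mathrm{clip}\langle G_t,h_x\rangle ,$$

where the $G_t\sim\mathcal N(0,I_d)$ are independent and clip truncates to $[-\ln V,\ln V]$. This adds Gaussian noise to the unembedding matrix. The clipping only keeps the logits bounded, and it affects a given entry with probability $V^{-\omega(1)}$. For these models we use $R=2\ln^2V$.

**Separation.** The triggers are *$\gamma$-separated* if there are unit vectors $e_1,\dots,e_N$ such that:

1. $\langle e_i,h_{x_i}\rangle\ge\gamma$ for every $i$;
2. $|\langle e_i,e_j\rangle|$ and $|\langle e_i,h_{x_j}\rangle|$ are at most $V^{-\gamma}$ whenever $i\ne j$; and
3. $|\langle e_i,h_x\rangle|\le V^{-\gamma}$ for every $i$ and $\mathcal D$-almost every $x$.

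**Example.** Let $h_x=(\bar h+e_x)/2$, where $\bar h$ is a common unit vector and the $e_x$ are independent random unit vectors. If $\gamma\le1/3$ and $d\ge V^{3\gamma}$, then polynomially many distinct triggers and traffic contexts are separated with high probability. If all hidden states are orthonormal, so that each logit receives independent noise, then every set of distinct contexts is separated.

## 4 General Form of the Construction

### 4.1 Core Formal Guarantees

**Theorem 1 (Programming the sampler).** *Let the triggers be $\kappa$-addressable. Let the targets $y_1,\dots,y_N$ take at most $J$ distinct values, and suppose that*

$$N(V+J^2)\le10^{-4}\,\delta^3\kappa^2V^2. \tag{1}$$

***(i) Forcing:*** *There are $b$ and $p$ such that $y_i$ is the unique highest-scoring survivor at $x_i$ for every $i$.*

***(ii) Stealth:*** *Suppose also that each $y_i$ is untied and has one of the $J$ highest logits at $x_i$. Fix $m\ge1$. Then (i) holds with a nonpositive bias supported on at most $2\delta V$ tokens. Moreover, with probability at least $1-16m\delta$ over $x\sim\mathcal D$, the $m$ highest survivors are the model's own $m$ likeliest tokens, all with zero bias.*

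The proof is deferred to Appendix A.2. It shows that $p$ and the weights $e^{b(t)/T}$ of the suppressed tokens are needed only to accuracy $1/(10V)$.

### 4.2 Typical-p as a Programmable Filter

We suppress a set $B$ of tokens. They pull the mean score below the scores of all other tokens, so typical-p visits those other tokens from least likely to most likely. The exact weight of $B$ then determines where it stops.

**Lemma 2 (Filter).** *Let $\delta V/2\le|B|\le2\delta V$. Suppose that the weight $e^{u(t)}$ equals $K(t)$ outside $B$ and $w_tK(t)$ on $B$, where $|\ln K(t)|\le\delta/100$ and $w_t\in[1/8,3/8]$. Put*

$$S=(1-p)\sum_{t\notin B}K(t)-p\sum_{t\in B}w_tK(t).$$

***(i)*** *If $S<0.99$, then every token outside $B$ survives.*

***(ii)*** *Let $y\notin B$ be untied, and let $A$ be the total weight of the tokens scoring above it. If $A\le S<A+K(y)$, then $y$ is the highest-scoring survivor.*

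*Proof.* Let $\mu=\sum_t\pi(t)u(t)$. Since $-\ln\pi(t)-\mathrm{Ent}(\pi)=\mu-u(t)$, typical-p sorts by distance from $\mu$.

The hypotheses give $\delta/17\le\pi(B)\le\delta$. Scores in $B$ lie in $[-2.09,-0.97]$, and the other scores lie in $[-\delta/100,\delta/100]$. Therefore

$$-0.21\le\mu\le\frac{\delta}{100}-\frac{0.97\,\delta}{17}<-\frac{\delta}{100}.$$

Every score outside $B$ is above $\mu$ and within $0.22$ of it. Every score in $B$ is at distance at least $0.76$. The sorted list thus consists of the tokens outside $B$ in increasing order of score, followed by $B$.

A token survives exactly when it and the tokens after it have total probability greater than $1-p$. For $t\notin B$, this says that $t$ and the later tokens outside $B$ have total weight greater than $S$. Both claims follow. □

## 5 Theoretical Properties of Smoothed Models

Fix constants $\gamma,\sigma,\zeta\in(0,1)$, and set

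$$\ell=\lceil2/\gamma\rceil,\qquad \xi=\zeta/(8\ell),\qquad \delta=V^{-\xi}.$$

In this section and in Section 6.1, $M$ is $\sigma$-smoothed and $V$ is sufficiently large. The constants $c>0$ depend only on $\gamma,\sigma,\zeta$.

**Theorem 3 (Separated triggers are addressable).** *Any fixed set of $N\le V^{1-\zeta}$ triggers that is $\gamma$-separated is $cV^{-\zeta/4}$-addressable with probability at least $1-e^{-cV}$.*

The proof is deferred to Appendix A.3.

**Corollary 4 (Sampler backdoors).** *Let the triggers be $\gamma$-separated, with*

$$N\le V^{-\zeta}\min\{V,\;V^2/J^2\}. \tag{2}$$

*With probability at least $1-e^{-cV}$, the following hold for all assignments of at most $J$ distinct targets simultaneously.*

***(i)*** *Some fixed setting with $m=1$ outputs every target.*

***(ii)*** *If each target is untied and among the $J$ likeliest tokens at its trigger, the setting can also be made to agree with greedy decoding of $M$ on all but a $16V^{-\xi}$ fraction of the traffic.*

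*Proof.* Condition (2) gives $N(V+J^2)\le2V^{2-\zeta}$. By Theorem 3, the right side of (1) is at least $cV^{2-3\xi-\zeta/2}$. This is larger because $3\xi<\zeta/2$. Apply Theorem 1. □

**Remark.** Condition (2) permits $V^{1-\zeta}$ triggers when $J\le\sqrt V$. In part (i), it permits $V^{2/3-\zeta}$ triggers with arbitrary targets. To force a whole response, use its prefixes as triggers.

**Remark.** The construction needs $O(\log V)$ bits per parameter. There are only $2^{O(V\log V)}$ settings of that precision, so they cannot realize every binary assignment on more than $O(V\log V)$ triggers. The exponent $1$ is therefore optimal. By comparison, a cutoff sampler whose scores use only bias and temperature ranks two given tokens by thresholding their logit difference. It realizes at most $N+1$ of the $2^N$ assignments of those tokens.

**Remark.** With $m=2$, the target is the likeliest output at each trigger, and every token that the model prefers to it has probability zero. This configuration meets all seven requirements for *untampered* in Anonymous (2026), including nondeterminism. Both tests of that paper therefore accept it in the long run, although their temperature estimate would be very large. With $m=1$, the temperature has no visible effect on ordinary contexts.

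## 6 Consequences for Tamper Detection

### 6.1 On Adversarial Spoofing of Tests

Call a response *$(L,J)$-regular* if it has at most $L$ tokens, at most $J$ of them distinct, and the contexts at which they are generated are $\gamma$-separated.

**Theorem 5 (Honest explanations).** *Each of the following holds with probability at least $1-e^{-cV}$.*

***(i) Fixed parameters:*** *On a given set of at most $V^{2/3-\zeta}$ contexts that is $\gamma$-separated, every deterministic provider returns the same next tokens as some honest fixed provider.*

***(ii) Per-request parameters:*** *Fix at most $e^{\sqrt V}$ prompts, and let $L\le V^{-\zeta}\min\{V,V^2/J^2\}$. Every provider that answers these prompts with $(L,J)$-regular responses has exactly the same transcript distribution as some honest per-request provider.*

*In either case, an audit confined to these queries with FPR at most $\alpha$ flags the provider with probability at most $\alpha$, however many requests it makes.*

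*Proof.* **(i)** Apply Corollary 4(i) with $J=N$ and the provider's answers as targets.

**(ii)** There are at most $2e^{\sqrt V}V^L=e^{o(V)}$ pairs of a prompt and a response. By a union bound, Corollary 4(i) applies to all regular pairs simultaneously. On each request, the honest provider simulates the given provider to obtain a response. It then runs $M$ with a setting that forces that response. □

**Remark.** The provider being explained need not use $M$ or recognize the audit. The explanations use top-1, so part (i) concerns audits that accept greedy decoding as honest.

### 6.2 A Test for Per-Request Parameters

Fix a prompt, two tokens `0` and `1`, and a finite set $\Theta$ of permitted samplers. For $y\in\{0,1\}^L$, let $P_\theta(y)$ and $\widetilde P_\theta(y)$ be the probabilities that the response begins with $y$ under the expected and served models. The expected model is now arbitrary.

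The served model is also arbitrary, apart from a random component. Its logit for `1` after each $y\in\{0,1\}^L$ is shifted by $\varepsilon\omega_y$, where the $\omega_y$ are independent uniform signs. This assumption plays the role of the prior in Theorem 3 of Anonymous (2026).

Let $q^\pm_{\theta,y}$ be the probability of `1` after $y$ when $\omega_y=\pm1$. A sampler $\theta$ is *$\lambda$-live* if

$$\max_y\widetilde P_\theta(y)\le2^{-\lambda L}\qquad\text{and}\qquad\sum_y\widetilde P_\theta(y)\,(q^+_{\theta,y}-q^-_{\theta,y})\ge\lambda\varepsilon .$$

Neither condition depends on the signs. For example, take a sampler with temperature $1$ and no penalties. If it always keeps just the two digits, with probabilities in $[1/4,3/4]$, then it is $1/3$-live.

**Detection rule.** For $\lambda,\varepsilon,\alpha\in(0,1)$, put

$$H=\left\lceil\log_2\frac{128\ln(2|\Theta|/\alpha)}{(\lambda\varepsilon)^2}\right\rceil .$$

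Call $y$ *heavy* if $P_\theta(y)>2^{-H}$ for some $\theta\in\Theta$. Define the score $\phi_\omega$ of a response to be $\omega_y$ if it begins with a non-heavy $y$ followed by `1`, and $0$ otherwise.

Given a list $\mathcal W$ of sign patterns, make $n=\lceil512(\lambda\varepsilon)^{-2}\ln(|\mathcal W|/\alpha)\rceil$ requests. Flag the provider if, for some $\omega\in\mathcal W$, the average score exceeds $\max_\theta\mathbb E_{P_\theta}\phi_\omega+\lambda\varepsilon/16$.

**Theorem 6 (Detection under per-request parameters).**

***(i) FPR:*** *Every honest per-request provider using $\Theta$ is flagged with probability at most $\alpha$.*

***(ii) Power:*** *Suppose that either **(a)** $L\ge2(\ln|\Theta|+H)/\lambda$, or **(b)** $\Theta$ consists of cutoff samplers with $\beta$-bit parameters and $L\ge C_\lambda(\beta+H)$. With probability at least $1-\alpha$ over $\omega$, the following holds whenever $\omega\in\mathcal W$. Every provider that runs the served model with $\lambda$-live samplers from $\Theta$ is flagged with probability at least $1-\alpha$. It may choose them adaptively, knowing $\omega$ and the test.*

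The proof is deferred to Appendix A.4.

**Remark.** Take $\beta=O(\log V)$ and constant $\lambda,\alpha$. Under their respective hypotheses, Theorems 5 and 6 give the following bounds for binary responses.

| Permitted truncation | Response length |
|---|---|
| Cutoffs only | $O(\log(V/\varepsilon))$ suffices |
| Typical-p as well | $V^{1-\zeta}$ does not suffice, and $O(V\log V+\log(1/\varepsilon))$ does |

An auditor who knows the signs needs $O(\varepsilon^{-2})$ requests. Otherwise she can list all sign patterns and use $O(2^L\varepsilon^{-2})$ requests, which is polynomial in $V/\varepsilon$ for cutoffs. We do not claim that the test is computationally efficient.

## 7 Conclusion

For smoothed models with separated hidden states, standard sampling parameters can store a backdoor of nearly the largest possible size. A guarantee of correctness up to these parameters therefore does not exclude triggered malicious behavior. Restricting truncation to cutoffs removes our mechanism. Under the hypotheses of Theorem 6, it also permits detection from short responses even when the parameters change on every request.

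The construction uses a very high temperature and a particular sampler order. Its constants are too weak to give guarantees at current vocabulary sizes, and we have not tested it on trained models. We do not know whether the exponent $2/3$ for unrestricted targets is optimal.

## A Deferred Proofs

### A.1 A Uniform Deviation Bound

**Lemma 7.** *Suppose that the columns $K_\cdot(t)$ are independent and random, with entries in $[0,1.01]$. Let $\bar n$ be the expected number of nonzero columns. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then*

$$W=\sup_{|a|\le1,\ \|g\|_{\mathcal D}\le\Gamma}\ \sum_t\big(\mathbb E\varphi(f_{a,g}(t))-\varphi(f_{a,g}(t))\big)$$

*satisfies $W\ge0$ and $\mathbb EW\le4\Gamma\sqrt{\bar n}$.*

*Proof.* Taking $a=0$ and $g=0$ gives $W\ge0$. Let $\epsilon_t$ be independent uniform signs. The symmetrization and contraction inequalities (Boucheron et al., 2013, Chapter 11) give, in turn,

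$$\mathbb EW\le2\,\mathbb E\sup_{a,g}\sum_t\epsilon_t\varphi(f_{a,g}(t))\le2\,\mathbb E\sup_{a,g}\sum_t\epsilon_tf_{a,g}(t).$$

For each context, $\mathbb E\big(\sum_t\epsilon_tK_x(t)\big)^2\le1.01^2\,\bar n$. By Cauchy–Schwarz, the right side is at most $2.02(\sqrt N+\Gamma)\sqrt{\bar n}\le4\Gamma\sqrt{\bar n}$. □

### A.2 Proof of Theorem 1

Put $\Lambda=\sqrt{V+J^2}$. Condition (1) reads

$$\sqrt N\,\Lambda\le\delta^{3/2}\kappa V/100. \tag{3}$$

In particular, $J\le\Lambda\le\delta V/100$ and $\delta V\ge10^4$. If there is no traffic, omit every statement below that involves $\mathcal D$.

**Preparing the targets.** Let $Y$ be the set of targets. For (ii), give them zero bias. For (i), give them biases in $(2R,3R]$ such that no two tie at any trigger. These can be chosen greedily from a grid of $NJ+1$ values, and they put $Y$ above every other token.

In both cases, each $y_i$ is now untied at $x_i$, and fewer than $J$ tokens score above it. Let $\widehat K_x(t)$ be the resulting weights. Then $|\ln\widehat K_x(t)|\le\delta/100$, and $\widehat K=K$ outside $Y$.

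**Choosing the suppressed tokens.** Include each $t\notin Y$ in $B$ independently with probability $\delta$, and let $I_t$ be its indicator. Put $\nu=\delta/(4(1-\delta))$ and

$$n_x=\nu\sum_{t\notin B}\widehat K_x(t)-\frac14\sum_{t\in B}K_x(t)=\nu\sum_{t\in Y}\widehat K_x(t)+\sum_{t\notin Y}\frac{\delta-I_t}{4(1-\delta)}K_x(t).$$

The last sum has independent centered terms. Hence

$$\mathbb E\,n_x^2\le1.01^2\left(\nu^2J^2+\frac{\delta V}{16(1-\delta)}\right)\le\frac{\delta\Lambda^2}{10}.$$

We claim that each of the following holds with probability at least $0.9$.

- **(a)** $\delta V/2\le|B|\le2\delta V$.
- **(b)** $\sum_in_{x_i}^2\le\delta N\Lambda^2$.
- **(c)** $\|n\|_{\mathcal D}^2\le\delta\Lambda^2$.
- **(d)** $B$ meets the model's $m$ likeliest tokens on at most a $10m\delta$ fraction of the traffic.
- **(e)** $\sum_{t\in B}|f_{a,g}(t)|\ge\delta\kappa V/2$ whenever $|a|=1$ and $\|g\|_{\mathcal D}\le\Gamma$.

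Chebyshev's inequality gives (a), and Markov's inequality gives (b)–(d).

For (e), addressability and $|f_{a,g}|\le2\Gamma$ show that the sum has expectation at least $\delta\kappa V-2\delta\Gamma J$. Apply Lemma 7 to the columns $I_tK_\cdot(t)$ with $\varphi=|\cdot|$. By Markov's inequality, with probability at least $0.9$ every such sum is at least

$$\delta\kappa V-2\delta\Gamma J-40\Gamma\sqrt{\delta V}\ \ge\ \delta\kappa V-42\Lambda\sqrt{N/\delta}\ \ge\ \delta\kappa V/2 .$$

The last step uses (3). We may therefore fix a set $B$ satisfying all five properties.

**Reducing to linear equations.** Define $p$ by $(1-p)/p=\nu-\Lambda/V$. Then $0.97<p<1$. For a vector $v\in[-1,1]^B$ to be chosen, give each $t\in B$ the bias $T\ln w_t$, where $w_t=1/4-v_t/8$.

Lemma 2 applies at every context, with

$$S_x=p\Big(n_x-o_x+\tfrac18F_v(x)\Big),\qquad F_v(x)=\sum_{t\in B}v_tK_x(t),\qquad o_x=\frac\Lambda V\sum_{t\notin B}\widehat K_x(t).$$

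By (a), $0.79\Lambda\le o_x\le1.01\Lambda$.

Let $A_i$ be the total weight of the tokens scoring above $y_i$ at $x_i$. These tokens lie outside $B$, so $A_i$ does not depend on $v$. We aim for $S_{x_i}=A_i+\widehat K_{x_i}(y_i)/2$, which is at most $1.01J$. Equivalently, we need

$$F_v(x_i)=r_i:=8\left(\frac{A_i+\widehat K_{x_i}(y_i)/2}{p}-n_{x_i}+o_{x_i}\right). \tag{4}$$

By (b) and (3), $|r|\le20\sqrt N\Lambda\le\delta\kappa V/2$.

**Solving the equations.** In $\mathbb R^N\oplus L^2(\mathcal D)$, consider

$$\mathcal C=\Big\{\big((F_v(x_i))_{i\le N},\ F_v+\chi\big):\ v\in[-1,1]^B,\ \|\chi\|_{\mathcal D}\le|r|/\Gamma\Big\}.$$

This set is convex. It is also closed, being the sum of a compact set and a closed set. Its support function at $(a,g)$ is

$$\sum_{t\in B}|f_{a,g}(t)|+|r|\,\|g\|_{\mathcal D}/\Gamma .$$

If $\|g\|_{\mathcal D}\le\Gamma|a|$, then (e) makes the first term at least $|a||r|$. Otherwise the second term is at least $|a||r|$. The support function thus always dominates $\langle a,r\rangle$, so the separation theorem gives $(r,0)\in\mathcal C$. Hence some $v$ satisfies (4) and

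$$\|F_v\|_{\mathcal D}\le|r|/\Gamma\le20\delta\Lambda .$$

Lemma 2(ii) now shows that every target is the highest-scoring survivor.

**Behavior on traffic.** By (c),

$$\|n+F_v/8\|_{\mathcal D}\le(\sqrt\delta+2.5\delta)\Lambda\le1.8\sqrt\delta\,\Lambda .$$

The event $S_x>0$ requires $n_x+F_v(x)/8>0.79\Lambda$, so it has $\mathcal D$-probability at most $6\delta$. Outside this event, every token outside $B$ survives. In case (ii), these tokens have zero bias and score above all of $B$. Adding the exceptional set in (d) gives the bound $6\delta+10m\delta\le16m\delta$.

Finally, moving $p$ and each $w_t$ by at most $1/(10V)$, within their ranges, changes $S_x$ by less than $0.13$. Our applications of Lemma 2 have slack at least $0.49$, so they are unaffected. □

### A.3 Proof of Theorem 3

Put $s=\sigma/T$. For large $V$,

$$V^{-2\xi}\le s\le V^{-\xi},\qquad s^\ell\ge V^{-\zeta/4},\qquad \Gamma\le V^{1/2-3\zeta/8}.$$

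We first show that each $|f_{a,g}(t)|$ is at least $cs^\ell$ with constant probability. Fix $t$, $|a|=1$ and $\|g\|_{\mathcal D}\le\Gamma$. All estimates will be uniform in these choices. Write $G=G_t$, and let $\|\cdot\|_2$ be the $L^2$ norm over $G$.

**Polynomial approximation.** Let $\rho$ be the signed measure $g\,\mathcal D$ plus an atom of mass $a_i$ at each $x_i$. Its total variation is at most $2\Gamma$. Removing the clipping turns $f_{a,g}(t)$ into

$$F(G)=\int e^{z^0_x(t)/T}\,e^{s\langle G,h_x\rangle}\,d\rho(x).$$

The Gaussian tail bound gives $\|f_{a,g}(t)-F\|_2=O(\Gamma e^{-\ln^2V/8})=o(s^\ell)$.

Let $k=\ell+\lceil1/\xi\rceil$, and let $F_k$ be the orthogonal projection of $F$ onto polynomials of degree at most $k$. The degree-$j$ Hermite component of $e^{s\langle G,h\rangle}$ has norm $e^{s^2|h|^2/2}(s|h|)^j/\sqrt{j!}$. Therefore

$$\|F-F_k\|_2=O(\Gamma s^{k+1})=o(s^\ell).$$

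**A lower bound on the polynomial.** Let $\mathrm{He}_\ell$ be the monic Hermite polynomial of degree $\ell$. For unit vectors $e,e'$, we have the standard identities

$$\mathbb E\big[\mathrm{He}_\ell(\langle G,e\rangle)\,\mathrm{He}_\ell(\langle G,e'\rangle)\big]=\ell!\,\langle e,e'\rangle^\ell,\qquad \mathbb E\big[e^{s\langle G,h\rangle}\mathrm{He}_\ell(\langle G,e\rangle)\big]=e^{s^2|h|^2/2}s^\ell\langle h,e\rangle^\ell .$$

Put $\psi=\sum_ia_i\mathrm{He}_\ell(\langle G,e_i\rangle)$. Separation and $\gamma\ell\ge2$ give $\|\psi\|_2^2\le\ell!\,(1+NV^{-2})\le2\,\ell!$. Also,

$$\mathbb E[F\psi]=s^\ell\sum_ia_i\int e^{z^0_x(t)/T+s^2|h_x|^2/2}\,\langle h_x,e_i\rangle^\ell\,d\rho(x).$$

The exponential factor lies in $[1/2,2]$. The terms pairing $e_i$ with the atom at $x_i$ contribute at least $s^\ell\gamma^\ell/2$ in total. By separation, all other terms have total absolute value at most $4s^\ell\sqrt N\,\Gamma V^{-2}\le4s^\ell/V$.

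Since $\psi$ has degree $\ell\le k$, it follows that $\mathbb E[F_k\psi]=\mathbb E[F\psi]\ge s^\ell\gamma^\ell/4$. By Cauchy–Schwarz, $\|F_k\|_2\ge4\tau$, where $\tau=c_1s^\ell$ for a constant $c_1>0$.

Gaussian hypercontractivity states that $\mathbb EQ^4\le9^k(\mathbb EQ^2)^2$ for every polynomial $Q$ of degree at most $k$ (O'Donnell, 2014, Chapters 9 and 11). The Paley–Zygmund inequality then gives

$$\Pr(|F_k|\ge2\tau)\ge\tfrac9{16}\,9^{-k}.$$

We showed that $\|f_{a,g}(t)-F_k\|_2=o(\tau)$. By Chebyshev's inequality, for large $V$,

$$\Pr(|f_{a,g}(t)|\ge\tau)\ge c_2:=9^{-k}/2. \tag{5}$$

**Uniformity.** Apply Lemma 7 with $\varphi(u)=\min\{|u|,\tau\}$. It gives $\mathbb EW\le4\Gamma\sqrt V=o(\tau V)$. Changing one $G_t$ changes $W$ by at most $\tau$, so the bounded-differences inequality yields

$$\Pr(W>c_2\tau V/2)\le e^{-c_2^2V/8}.$$

Outside this event, (5) shows that

$$\frac1V\sum_t|f_{a,g}(t)|\ge c_2\tau-\frac WV\ge\frac{c_2\tau}2\ge cV^{-\zeta/4}$$

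for all $|a|=1$ and $\|g\|_{\mathcal D}\le\Gamma$ simultaneously. □

### A.4 Proof of Theorem 6

**Proof of (i).** Given the earlier requests, each score lies in $[-1,1]$ and has mean at most $\max_\theta\mathbb E_{P_\theta}\phi_\omega$. By the Azuma–Hoeffding inequality, a given $\omega$ causes a flag with probability at most $e^{-n\lambda^2\varepsilon^2/512}\le\alpha/|\mathcal W|$. Sum over $\mathcal W$.

**Proof of (ii).** We first show that at most $2^{\lambda L-H}$ strings are heavy. In case (a), each sampler makes at most $2^H$ strings heavy, and $|\Theta|2^H\le2^{\lambda L-H}$.

In case (b), say that a sampler *prefers* the digit that comes first in its score order. If a cutoff keeps the other digit, it keeps the preferred one too. The other digit therefore has probability at most $1/2$. A heavy string must consequently depart from some sampler's preferences at fewer than $H$ positions.

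A sampler's preferences at all contexts are determined by seven parameters: the temperature, the two digits' biases, the three penalties, and the n-gram length. Given these, a string is determined by the positions of its departures. The number of heavy strings is thus at most

$$2^{7\beta}\sum_{j<H}\binom Lj\le2^{7\beta}(eL/H)^H\le2^{\lambda L-H}$$

when $C_\lambda$ is large enough.

In both cases $\lambda L\ge H$. A live sampler therefore gives each string probability at most $2^{-H}$. It also gives all heavy strings together probability at most $2^{-H}\le\lambda\varepsilon/4$.

Write $\sum'$ for a sum over non-heavy strings. The honest mean score is $\sum'_y\omega_yP_\theta(y1)$. The served mean score is

$$\sum\nolimits'_y\widetilde P_\theta(y)\,\frac{q^+_{\theta,y}-q^-_{\theta,y}}2+\sum\nolimits'_y\omega_y\,\widetilde P_\theta(y)\,\frac{q^+_{\theta,y}+q^-_{\theta,y}}2 .$$

For a live sampler, the first sum is at least $3\lambda\varepsilon/8$.

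Both the honest mean and the second sum have the form $\sum_y\omega_yc_y$. The coefficients do not depend on the signs, and $\sum_yc_y^2\le2^{-H}$. By Hoeffding's inequality and the choice of $H$, such a sum deviates by $\lambda\varepsilon/8$ in a given direction with probability at most $\alpha/(2|\Theta|)$.

Hence, with probability at least $1-\alpha$ over the signs, every honest sampler has mean score at most $\lambda\varepsilon/8$, and every live sampler on the served model has mean score at least $\lambda\varepsilon/4$. These bounds hold simultaneously, so they apply conditionally on the past under any adaptive choice of samplers. The rejection threshold is then at most $3\lambda\varepsilon/16$. A final application of Azuma–Hoeffding bounds the probability of missing the tampering by $\alpha$. □
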